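\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\hZ}{\widehat Z}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\begin{center}
{\Large\textbf{A Quantum Particle Filter with a Quadratic Speed-Up}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies the filtering of state-space models, including discretely observed diffusions, on a fault-tolerant quantum computer. We give an algorithm that holds one path in superposition and uses only reversible calls to the simulator, the likelihood and the test function. It takes as input upper bounds on the variance terms of the bootstrap particle filter and a crude lower bound on the likelihood. As the target error $\epsilon$ tends to zero, its number of calls is at most an absolute constant times the square root of the particle filter's cost under the same bounds. No mixing is assumed. Suppose in addition that the filter forgets geometrically, and that $K$ bounds the prefactor, the second moments of the weights and the inverse predictive likelihoods. Then the likelihood of $n$ observations takes $n\sqrt K/\epsilon$ calls up to logarithms. In the worst case this is optimal, and classical algorithms need order $n^2K/\epsilon^2$ calls. Under the same stability condition, for uniformly elliptic diffusions with bounded Lipschitz coefficients, likelihoods and test function, we obtain an unbiased estimator of the filter with variance at most $\epsilon^2$ and expected cost $\sqrt K\epsilon^{-1}\polylog(K/\epsilon)$, uniformly in time.
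\end{abstract}

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
dX_t=\alpha(X_t)dt+\beta(X_t)dW_t,\qquad X_0=x_0,
\end{equation}
driven by a $d$-dimensional Brownian motion. Noisy measurements of $X$ arrive at times $1,2,\dots$. One wants the law of $X_n$ given the first $n$ of them, called the filter, together with their likelihood.

The usual tool is the particle filter \cite{delmoral}. Multilevel versions \cite{mlpf,anti} reduce the price of time discretization, and the randomization of \cite{rhee} removes the bias altogether \cite{ubpf}. Jasra, Maama and Ombao \cite{source} combine these ideas. Subject to a conjectured variance bound, their unbiased estimator reaches mean square error $\epsilon^2$ at a fixed time with a cost that is $\Oh(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ with high probability, although infinite in mean. This line of work aims to match the cost of a particle filter with an exact simulator. That cost is itself large. It is of order $K/\epsilon^2$ per estimate for a stable filter and $n^2K/\epsilon^2$ for the likelihood, where $K$ measures the degeneracy of the weights and is often exponential in the dimension.

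For plain Monte Carlo, a quantum computer replaces the cost $\sigma^2/\epsilon^2$ by its square root \cite{bhmt,mon15,ko}, and there is a multilevel version \cite{an}. It is natural to ask whether the same holds for the particle filter. The difficulty is resampling, which copies particles, whereas quantum states cannot be copied. Two simple routes fall short. Quantum rejection sampling of whole paths \cite{lyc} omits resampling, and its cost is typically exponential in $n$. Quantum mean estimation applied to an entire particle filter improves the dependence on $\epsilon$, but leaves the factor $n^2K$ in the cost of the likelihood.

We replace resampling by a quantum walk on the tree of partial paths. Classical walks on such trees go back to Sinclair and Jerrum \cite{sj}. The closest quantum results we know are the electric network method of Belovs \cite{belovs}, Montanaro's backtracking algorithm \cite{mon18} and the tree size estimator of Ambainis and Kokainis \cite{ak}. The last two cost at least the square root of the size of the tree, which here is exponential in $n$. From Kothari and O'Donnell \cite{ko} we take the plan of encoding a mean in an eigenvalue, controlling the reciprocal of that eigenvalue by moments, and recentring. Quantum methods for grid-based prediction and for Kalman filtering appear in \cite{govaers,low}. The recent preprint \cite{qfk} also studies quantum estimation of discrete-time Feynman--Kac expectations. Only part of its introduction was available to us, so we claim no comparison with its bounds.

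Our contributions are as follows.
\begin{enumerate}
\item For any model with a finite-precision simulator and bounded likelihoods, we estimate the filter with a number of calls whose leading term is the square root of the asymptotic cost of the particle filter. Bounds on the variance terms and a crude lower bound on the likelihood must be supplied.
\item Under a stability condition with constant $K$, the filter takes $\sqrt K/\epsilon$ calls uniformly in time and the likelihood takes $n\sqrt K/\epsilon$ calls, up to logarithms.
\item For uniformly elliptic diffusions with bounded Lipschitz coefficients, likelihoods and test function, under the same condition, we give an unbiased estimator of the filter. Its variance is at most $\epsilon^2$ and its expected cost, gates included, is $\sqrt K\epsilon^{-1}\polylog(K/\epsilon)$.
\item We prove worst-case quantum and classical lower bounds, which show that the quadratic gap holds jointly in $n$, $K$ and $\epsilon$ and cannot be widened.
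\end{enumerate}
The new ingredient behind 1.\ is Lemma \ref{lem:solve}. It exhibits an exact solution of a linear equation on the tree, whose squared norm is controlled term by term by the variance in the central limit theorem for the particle filter. No spectral gap is needed. Regarding 2., the number of calls for the likelihood falls from quadratic to nearly linear in $n$ even at fixed accuracy.

Section \ref{sec:model} describes the model and the simulation of \eqref{eq:sde}. Section \ref{sec:review} recalls the classical and quantum tools. Section \ref{sec:qpf} contains the method and the theorems, and Section \ref{sec:ex} gives examples. The formal assumptions and the proofs are in the appendix.

\section{Model and Discretization}\label{sec:model}

\subsection{State-Space Model}

Let $(X_p)_{p\ge0}$ be a Markov chain on $\sX$ with $X_0=x_0$. The data are fixed, and $g_p:\sX\to[0,1]$ is the rescaled likelihood of the $p$th observation. Set
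$$
G_{p:q}=\prod_{j=p}^qg_j(X_j),\qquad G_q=G_{1:q},\qquad Z_q=\E[G_q],\qquad \pi_q(\varphi)=\frac{\E[G_q\varphi(X_q)]}{Z_q}.
$$
Empty products equal one. We fix a horizon $n\ge1$ and suppose that $Z_n>0$.

The model is \emph{simulable} if $\sX$ is finite and $X_p=F_p(X_{p-1},\omega_p)$, where the seeds $\omega_p$ are independent and uniform on a finite set $\Omega$. This covers any simulator that runs for a bounded time in finite precision. No bound on the number of calls will depend on $|\sX|$ or $|\Omega|$.

A \emph{call} is one evaluation of $F_p(x,\omega)$, $g_p(x)$ or $\varphi(x)$. A quantum call is the usual reversible version, in which $(p,x,\omega)$ may be in superposition. Transition densities are not available. We write $\E_p$ for conditional expectation given the first $p$ transitions, that is, given $\omega_{1:p}$ in a simulable model.

\subsection{Time Discretization}

For \eqref{eq:sde} we need a simulator whose cost is polylogarithmic in its error. Put $\Sigma=\beta\beta^\top$, let $\widetilde p_t(x,y)$ be the $\mathcal N_d(0,t\Sigma(y))$ density at $y-x$, and set
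$$
\Phi_t(x,y)=\tfrac12\sum_{i,j}\big(\Sigma_{ij}(x)-\Sigma_{ij}(y)\big)\partial_{x_i}\partial_{x_j}\widetilde p_t(x,y)+\alpha(x)\cdot\nabla_x\widetilde p_t(x,y).
$$
If $\alpha,\beta$ are bounded and Lipschitz and $\Sigma$ is uniformly positive definite, the transition density is the parametrix series \cite[Chapter 1]{friedman}
\begin{equation}\label{eq:param}
p_\Delta(x,y)=\sum_{k\ge0}\int \widetilde p_{\tau_0}(z_0,z_1)\prod_{i=1}^k\Phi_{\tau_i}(z_i,z_{i+1})\,dz_{1:k}\,d\tau_{1:k}.
\end{equation}
Here $z_0=x$, $z_{k+1}=y$, and $\tau_0,\dots,\tau_k$ are positive with sum $\Delta$.

Algorithm \ref{alg:step} is a rejection sampler for a truncation of \eqref{eq:param}. Importance sampling of the times in this series is due to \cite{akh}, and Blanchet, Jin and Liu \cite{bjl} combine the parametrix with rejection to obtain exact samples. We claim no novelty for the principle. We analyse a simple version with bounded running time, since that is what a reversible circuit needs.

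\begin{algorithm}[H]
\begin{enumerate}
\item Input $x$, a step $\Delta$ and an integer $\ell$. Let $\gamma_t$ be the $\mathcal N_d(0,t\Sigma(x))$ density.
\item Draw $y$ with density $\gamma_\Delta(y-x)$.
\item For $k=0,\dots,\ell$, draw $(\tau_0,\dots,\tau_k)/\Delta\sim\mathrm{Dirichlet}(1,\frac12,\dots,\frac12)$. Draw $z_0,\dots,z_{k+1}$ from a Brownian bridge from $x$ to $y$ with covariance $\Sigma(x)$ and these time spacings. Set
$$
w_k=\frac{\Gamma(\frac12)^k\Delta^{k/2}}{\Gamma(1+k/2)}\,\frac{\widetilde p_{\tau_0}(z_0,z_1)}{\gamma_{\tau_0}(z_1-z_0)}\prod_{i=1}^k\frac{\sqrt{\tau_i}\,\Phi_{\tau_i}(z_i,z_{i+1})}{\gamma_{\tau_i}(z_{i+1}-z_i)}.
$$
\item Let $\widetilde w$ be $w=\sum_kw_k$ clipped to $[\frac12,\frac32]$. Output $y$ with probability $\widetilde w/2$, and otherwise return to 2. After $4\ell$ rejections, output $x$.
\end{enumerate}
\caption{One Step of the Diffusion.}\label{alg:step}
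\end{algorithm}

\section{Review of Existing Methods}\label{sec:review}

For $0\le p\le q$ and $u:\sX\to\mathbb R$ define
\begin{equation}\label{eq:V}
V_{p,q}(u)=\frac{Z_p}{Z_q^2}\,\E\Big[G_p\big(\E_{p+1}[G_{p+1:q}\,u(X_q)]\big)^2\Big],\qquad \chi_{p,q}=V_{p,q}(1).
\end{equation}
In particular $V_{q,q}(u)=\pi_q(u^2)$, and $\chi_{p,q}\ge1$ by Cauchy--Schwarz. For $p<q$, the number $\chi_{p,q}$ is the second moment of the normalized weight that observations $p+1,\dots,q$ give to a particle proposed at time $p+1$.

Consider the bootstrap particle filter that selects $N_p$ particles multinomially at each time $p=0,\dots,n$, and put $\bar\varphi=\varphi-\pi_n(\varphi)$. Its estimate of $\pi_n(\varphi)$ has asymptotic variance $\sum_pV_{p,n}(\bar\varphi)/N_p$. Its estimate of $Z_n$ has asymptotic relative variance $\sum_p(\chi_{p,n}-1)/N_p$; see \cite{delmoral,lw}. We use these two facts only for comparison.

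We call $(s,S)$ an \emph{allocation} for non-negative numbers $(V_p)$ if every $s_p>0$ and
\begin{equation}\label{eq:alloc}
\sum_ps_p\le S,\qquad \sum_p\frac{V_p}{s_p}\le S.
\end{equation}
For $V_p=V_{p,n}(\bar\varphi)$, the choice $N_p=Ss_p/\epsilon^2$ gives asymptotic variance at most $\epsilon^2$ at total cost $\Oh(S^2/\epsilon^2)$. The infimum of $S$ is $\sum_p\sqrt{V_p}$, which corresponds to the best choice of the $N_p$. Equal particle numbers correspond to $S^2=(n+1)\sum_pV_p$.

We use one quantum subroutine. A contraction is \emph{block-encoded} if it is a corner block of a unitary that can be applied with $\Oh(1)$ calls. Products and adjoints of such contractions are again block-encoded. So is pointwise multiplication by a scalar or a $2\times2$ matrix of norm at most one that is computable with $\Oh(1)$ calls \cite{gslw}.

\medskip\noindent\textbf{Spectral sampling} \cite{cemm,lc,gslw}\textbf{.}
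\emph{Let the Hermitian matrix $H$ be a sum of six block-encoded contractions, and let $\nu$ be its spectral measure in a given unit vector. For $\tau>0$, with $\Oh(1+1/\tau)$ calls one can produce a number $\widehat E$ which can be coupled with $E\sim\nu$ so that $\mathbb P(|\widehat E-E|>\tau)\le1/8$.}

\medskip\noindent
This is phase estimation for the qubitized walk of $H/6$, whose eigenphases are $\pm\arccos(E/6)$.

\section{Quantum Particle Filter}\label{sec:qpf}

\subsection{Overarching Approach}

A \emph{pilot} is a sequence $\hZ_0=1,\hZ_1,\dots,\hZ_n$ with $\frac12\le\hZ_p/Z_p\le2$ for all $p$. Given a pilot, a function $u$ and a number $t$, put
\begin{equation}\label{eq:m}
m=\frac{\E[G_nu(X_n)]}{\hZ_n}-t.
\end{equation}
We build a Hermitian matrix on the tree of partial paths. The root of the tree is nearly an eigenvector, with eigenvalue proportional to $m$, so spectral sampling measures $m$ to a fixed relative accuracy. With $u=\varphi-\mu$ and $t=0$ this corrects a guess $\mu$ of the filter. With $u=1$ it corrects a guess $t\hZ_n$ of the likelihood. The same device computes the pilot, one time step after another.

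\subsection{The Operator}

Let the model be simulable and let $(s,S)$ be an allocation for $(V_{p,n}(u))_{p=0}^n$. Set
$$
a_0=2^{14}S,\qquad a_p=s_p,\qquad b_p=\Big(\frac{a_p\hZ_{p-1}}{a_{p-1}\hZ_p}\,g_p(X_p)\Big)^{1/2},\qquad\theta_p=\arctan b_p\qquad(1\le p\le n).
$$
We suppose that $|t|\le a_0$. Let $\mathcal H_p=L^2(\Omega^p)$ with the uniform probability measure, so that $\mathcal H_{p-1}\subset\mathcal H_p$. We work on the orthogonal sum whose elements are
$$
(f_0,\dots,f_n;\,e_1,\dots,e_{n+1}),\qquad f_p,e_p\in\mathcal H_p\ \ (p\le n),\qquad e_{n+1}\in\mathcal H_n.
$$
The \emph{root} $o$ has $f_0=1$ and all other components zero. Define three contractions, in which all output components not mentioned are zero:
\begin{itemize}
\item $A$ returns $e_p=\cos\theta_p\,f_p$ for $1\le p\le n$. Thus $A^*$ returns $f_p=\cos\theta_p\,e_p$.
\item $B$ returns $e_p=\sin\theta_p\,f_{p-1}$ for $1\le p\le n$. Thus $B^*$ returns $f_{p-1}=\E_{p-1}[\sin\theta_p\,e_p]$.
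\item $M$ multiplies the pair $(f_n,e_{n+1})$ pointwise by
$$
\frac1{1+\lambda^2}\begin{pmatrix}\lambda&\lambda^2\\\lambda^2&-\lambda\end{pmatrix},\qquad\lambda=\frac{u(X_n)}{a_n}.
$$
This symmetric matrix has norm at most one and sends $(1,\lambda)$ to $(\lambda,0)$.
\end{itemize}
Our operator is
\begin{equation}\label{eq:H}
H=A+A^*-B-B^*+M-\frac{t}{a_0}\,oo^*.
\end{equation}

To implement it, store a component $f\in\mathcal H_p$ as
$$
|\Omega|^{-p/2}\sum_{\omega_{1:p}}f(\omega_{1:p})\,|\text{label},\omega_{1:p},X_{1:p}\rangle,
$$
where the label names the component and unused registers are blank. This map is an isometry. The inclusion $\mathcal H_{p-1}\subset\mathcal H_p$ puts the $p$th seed in uniform superposition and calls $F_p$ once. Its adjoint $\E_{p-1}$ reverses these operations and projects onto blank registers. Both preserve the subspace on which the stored states agree with the seeds. The multipliers need $\Oh(1)$ calls to $g_p$ or $u$. Hence each of the six terms in \eqref{eq:H} is block-encoded, and the memory needed is that of one path.

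\begin{algorithm}[H]
\begin{enumerate}
\item Input a pilot, $(u,t)$, an allocation $(s,S)$, a tolerance $\tau$ and a failure probability $\delta$.
\item Apply spectral sampling to $H$ and $o$ with precision $\tau/a_0$, and multiply the result by $a_0$.
\item Output the median $\widehat m$ of $\Oh(\log(2/\delta))$ independent repetitions of 2.
\end{enumerate}
\caption{The Probe.}\label{alg:probe}
\end{algorithm}

\subsection{Additional Estimators}

From now on the following inputs are given:
\begin{itemize}
\item an allocation $(v,\sV)$ for $(V_{p,n}(\bar\varphi))_{p=0}^n$;
\item a pair $(c,\sC)$ such that $(c_{0:q},\sC)$ is an allocation for $(\chi_{p,q})_{p=0}^q$ for every $q\le n$;
\item a number $0<z\le Z_n$.
\end{itemize}
Since $\chi_{p,n}\ge1$, we have $\sC\ge n+1$. Put $\Lambda=4n+\log_2(1/z)$. Algorithm \ref{alg:pilot} computes a pilot. Each probe in it has failure probability $\delta/\Lambda$, and the algorithm is abandoned if more than $\Lambda$ probes are needed.

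\begin{algorithm}[H]
For $q=1,\dots,n$:
\begin{enumerate}
\item Take the model with horizon $q$ and with $g_q$ replaced by $1$. Use the pilot $(\hZ_0,\dots,\hZ_{q-1},\hZ_{q-1})$, the weights $s=8(c_0,\dots,c_{q-1},c_{q-1})$ and $S=16\sC$.
\item For $j=0,1,\dots$, probe with $u=2^jg_q$, $t=0$ and $\tau=1/8$, until $\widehat m\ge1$.
\item Set $\hZ_q=2^{-j}\widehat m\hZ_{q-1}$.
\end{enumerate}
\caption{Computing a Pilot.}\label{alg:pilot}
\end{algorithm}

\subsection{The Filter and its Unbiased Version}

The method is summarized in Algorithm \ref{alg:main}. In both parts the $k$th probe has failure probability $2^{k-J}\delta$.

\begin{algorithm}[H]
\begin{enumerate}
\item \emph{Filter.} Put $\epsilon_k=(13/16)^k$ and let $J$ be the first index with $\epsilon_J\le\epsilon$. Start from $\mu=0$. For $k=0,\dots,J-1$, probe with
$$u=\varphi-\mu,\quad t=0,\quad s=v+\epsilon_kc,\quad S=2(\sV+\epsilon_k\sC),\quad\tau=\epsilon_k/16,$$
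and replace $\mu$ by $\mu+\widehat m/2$. Output $\mu$.
\item \emph{Likelihood.} Let $J$ be the first index with $4^{-J}\le\epsilon/2$. Start from $t=1$. For $k=0,\dots,J-1$, probe with $u=1$, $(s,S)=(c,\sC)$ and $\tau=4^{-k}/8$, and replace $t$ by $t+\widehat m$ clipped to $[\frac12,2]$. Output $t\hZ_n$.
\end{enumerate}
\caption{Quantum Particle Filter, Given a Pilot.}\label{alg:main}
\end{algorithm}

For the diffusion, we run Algorithms \ref{alg:pilot} and \ref{alg:main} on a window of recent observations, with a simulator built from Algorithm \ref{alg:step}. Let $\Xi_j$ be the resulting estimate of $\pi_n(\varphi)$, clipped to $[-1,1]$, with total error $2^{-j}\epsilon'$ and failure probability $(2^{-j}\epsilon')^2$. An abandoned run returns zero. Here $\epsilon'$ is a small absolute multiple of $\epsilon$. As in \cite{rhee,source}, draw a level $L\ge1$, now with $\mathbb P_L(j)\propto2^{-3j/2}$, and return
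\begin{equation}\label{eq:ub}
\widehat{\pi_n(\varphi)}=\Xi_0+\frac{\Xi_L-\Xi_{L-1}}{\mathbb P_L(L)}.
\end{equation}
The three runs are independent. The levels need no coupling, because the error falls faster than the inverse square root of the cost.

\subsection{Mathematical Results}

Throughout, $\epsilon,\delta\in(0,\frac12]$. The first result uses no mixing or smoothness condition.

\begin{theorem}\label{thm:main}
Take a simulable model with $0\le g_p\le1$ and $|\pi_n(\varphi)|\le1$, and the inputs $(v,\sV)$, $(c,\sC)$ and $z$ of Section 4.3. Each of the following holds with probability at least $1-\delta$. The implied constants are absolute.
\begin{enumerate}
\item Algorithm \ref{alg:pilot} returns a pilot, using $\Oh(\Lambda\sC\log(\Lambda/\delta))$ calls.
\item Given a pilot, Algorithm \ref{alg:main} estimates $\pi_n(\varphi)$ to error $\epsilon$, using
$$\Oh\Big(\Big(\frac{\sV}{\epsilon}+\sC\log^2\frac1\epsilon\Big)\log\frac1\delta\Big)\ \text{calls}.$$
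\item Given a pilot, Algorithm \ref{alg:main} estimates $Z_n$ to relative error $\epsilon$, using $\Oh(\sC\epsilon^{-1}\log(1/\delta))$ calls.
\end{enumerate}
\end{theorem}

For fixed $\delta$ and $\epsilon\to0$, the total for the filter is therefore $\Oh(\sV/\epsilon)$, pilot included. The particle filter with the same allocation costs $\sV^2/\epsilon^2$.

The next two results use the stability assumption (A2) of the appendix. It requires that a filter restarted $j$ steps ago be within $K\rho^j$ of the true one, and that $K$ bound the $\chi_{p,q}$ and the inverse predictive likelihoods of the restarted models.

\begin{theorem}\label{thm:stable}
Take a simulable model satisfying (A2), and let $|\varphi|\le1$. With probability at least $1-\delta$, a quantum algorithm estimates
\begin{enumerate}
\item $\pi_n(\varphi)$ to error $\epsilon$ with $\sqrt K\,\epsilon^{-1}\polylog(K/(\epsilon\delta))$ calls, for every $n$;
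\item $Z_n$ to relative error $\epsilon$ with $\Oh(n\sqrt K\,\epsilon^{-1}\log(1/\delta))+n\sqrt K\polylog(nK/\delta)$ calls.
\end{enumerate}
No pilot is supplied. The constants depend only on $\rho$.
\end{theorem}

Assumption (A1) asks for uniform ellipticity and for bounded Lipschitz coefficients, likelihoods and test function.

\begin{theorem}\label{thm:diff}
Let the diffusion model satisfy (A1--2). Then \eqref{eq:ub} is an unbiased estimator of $\pi_n(\varphi)$ with variance at most $\epsilon^2$. The expected number of elementary gates and finite-precision evaluations of $\alpha,\beta,g_p,\varphi$ is at most
$$\sqrt K\,\epsilon^{-1}\polylog(K/\epsilon).$$
The constants depend on $d$, $\rho$ and the constants in (A1), but not on $n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $K\ge2$ be integers and let $\epsilon\le1/100$. Consider estimating $\pi_n(\varphi)$ to error $\epsilon$, or $Z_n$ to relative error $\epsilon$, with success probability $2/3$. For each task there is a class of simulable models with $0\le\varphi\le1$, all $\chi_{p,q}\le2K$ and a common known pilot, on which, in the worst case,
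\begin{itemize}
\item every quantum algorithm needs $\Omega(n\sqrt K/\epsilon)$ calls;
\item every classical randomized algorithm needs $\Omega(n^2K/\epsilon^2)$ calls.
\end{itemize}
The class for the likelihood satisfies (A2).
\end{theorem}

On these classes one can take $\sV,\sC=\Oh(n\sqrt K)$, so parts 2 and 3 of Theorem \ref{thm:main} are sharp up to a constant for fixed $\delta$.

The results have several limits. Theorems \ref{thm:main} and \ref{thm:stable} count calls. In a plain circuit, addressing the $p$th register of a path of length $n$ costs a further factor $n$, so the gain in $n$ carries over to running time only with quantum random access or when calls dominate. This factor is included in Theorem \ref{thm:diff}, where the window is short. Without forgetting, our bound for the pilot is at least of order $n^2$, and we do not know whether this can be avoided. Finally, the bound for the likelihood involves $\chi_{p,n}$ rather than $\chi_{p,n}-1$, so it exceeds the square root of the classical cost when the observations are nearly uninformative.

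\section{Examples}\label{sec:ex}

The method needs a fault-tolerant machine and its constants have not been optimized, so we report no experiments. Theorem \ref{thm:diff} applies in the following settings, for a bounded Lipschitz test function.

\paragraph{Model 1: a fixed horizon.} Under the assumptions of \cite{source}, (A1) holds after rescaling and each $g_p$ is bounded below. Then (A2) holds up to any fixed $n$, with $K$ depending on $n$. So in the setting of the theorem of \cite{source}, the filter has an unbiased quantum estimator with variance at most $\epsilon^2$ and expected cost $\epsilon^{-1}\polylog(1/\epsilon)$. Like that theorem, ours excludes degenerate diffusions such as the Clark--Cameron model.

\paragraph{Model 2: a compact state space.} Take an elliptic diffusion on the torus satisfying (A1), with likelihoods bounded below uniformly in $p$. The transition density is bounded above and below. The standard mixing estimates \cite[Chapter 4]{delmoral} give (A2) with $K$ independent of $n$.

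\paragraph{Model 3: a non-ergodic signal.} Let $X$ be Brownian motion and $g_p(x)=\exp(-|y_p-x|^2/2)$, where $y_0=x_0$ and the increments of $(y_p)$ are bounded. Restart at $x_r^*=y_r$. By the Kalman recursions, the predictors and the normalized backward likelihoods at time $p$ are Gaussian, with means at bounded distance from $y_p$ and variances bounded above and below. The restarted means and variances converge geometrically to the true ones. Thus (A2) holds with $K$ independent of $n$, although the likelihoods are not bounded below.

\appendix
\section{Proofs}

\subsection{Some Notations}

For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. Letters $C,C_1,C_2$ denote constants that depend only on $d$ and (A1). A superscript $r$ refers to the model restarted at time $r$ from a given point $x_r^*$, using only the observations after $r$. In particular $Z_r^r=1$. We take $x_0^*=x_0$, so that $r=0$ is the original model.

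\begin{itemize}
\item[(\textbf{A1})] The signal solves \eqref{eq:sde} on $\mathbb R^d$ or on the flat torus. The coefficients $\alpha,\beta$ are bounded and Lipschitz, and $\beta\beta^\top$ is uniformly positive definite. The functions $g_p:\sX\to[0,1]$ and $\varphi:\sX\to[-1,1]$ have a common Lipschitz constant.
\item[(\textbf{A2})] There are $K\ge2$, $\rho\in(0,1)$ and points $x_r^*$ such that, for $0\le r\le p\le q\le n$,
$$
\|\pi_q^r-\pi_q\|\le K\rho^{q-r},\qquad\chi^r_{p,q}\le K,\qquad Z^r_q\ge Z^r_{q-1}/K\ \ (q>r).
$$
\end{itemize}
The constants and the points $x_r^*$ are known to the algorithm. A diffusion on the torus is simulated through its periodic lift.

\subsection{Technical Results}

\begin{lem}\label{lem:solve}
Let $\hZ$ be a pilot and $(s,S)$ an allocation for $(V_{p,n}(u))_{p=0}^n$. With $m$ as in \eqref{eq:m}, there is a vector $\xi$ such that
$$
H\xi=\frac{m}{\sqrt{a_0}}\,o,\qquad\langle o,\xi\rangle=\sqrt{a_0},\qquad\|\xi\|^2\le a_0+18S.
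$$
\end{lem}

\begin{proof}
For $0\le p\le n$ define the elements of $\mathcal H_p$
$$
\psi_p=\Big(\frac{a_pG_p}{\hZ_p}\Big)^{1/2},\qquad D_p=\frac{\E_p[G_{p+1:n}u(X_n)]}{\hZ_n},\qquad\phi_p=\frac{\hZ_p}{a_p}\psi_pD_p.
$$
For $p\ge1$ we have $\psi_p=b_p\psi_{p-1}$ and $\E_{p-1}[g_p(X_p)D_p]=D_{p-1}$. Therefore
\begin{equation}\label{eq:flow}
b_p\phi_p=\frac{\hZ_{p-1}}{a_{p-1}}\,\psi_{p-1}\,g_p(X_p)D_p,\qquad\E_{p-1}[b_p\phi_p]=\phi_{p-1}.
\end{equation}
Also $\phi_n=\lambda\psi_n$ and $\phi_0=(m+t)/\sqrt{a_0}$. Let $\xi$ have components
$$
f_p=\psi_p\ \ (0\le p\le n),\qquad e_p=-\frac{\phi_p}{\cos\theta_p}\ \ (1\le p\le n),\qquad e_{n+1}=\phi_n.
$$
Then $\langle o,\xi\rangle=\sqrt{a_0}$. The operator $M$ sends $(\psi_n,\lambda\psi_n)$ to $(\phi_n,0)$. By \eqref{eq:flow}, the components of $H\xi$ are
\begin{align*}
e_p\ (p\le n):&\quad\cos\theta_p\,\psi_p-\sin\theta_p\,\psi_{p-1}=0,\\
e_{n+1}:&\quad0,\\
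f_n:&\quad-\phi_n+\phi_n=0,\\
f_p\ (1\le p<n):&\quad-\phi_p+\E_p[b_{p+1}\phi_{p+1}]=0,\\
f_0:&\quad\E[b_1\phi_1]-t/\sqrt{a_0}=m/\sqrt{a_0}.
\end{align*}

It remains to bound the norm. For $p<n$, \eqref{eq:flow} and \eqref{eq:V} give
$$
\|b_{p+1}\phi_{p+1}\|^2=\frac{\hZ_p}{Z_p}\,\frac{Z_n^2}{\hZ_n^2}\,\frac{V_{p,n}(u)}{a_p}\le\frac{8V_{p,n}(u)}{a_p}.
$$
By Jensen's inequality the same bound holds for $\|\phi_p\|^2$. Directly, $\|\phi_n\|^2=(Z_n/\hZ_n)V_{n,n}(u)/a_n\le2V_{n,n}(u)/a_n$. Since $\|e_p\|^2=\|\phi_p\|^2+\|b_p\phi_p\|^2$ for $p\le n$, and $a_p\ge s_p$ for all $p$,
$$
\sum_{p=1}^{n+1}\|e_p\|^2\le16\sum_{p=0}^n\frac{V_{p,n}(u)}{s_p}\le16S.
$$
Finally $\|\psi_0\|^2=a_0$ and $\sum_{p\ge1}\|\psi_p\|^2=\sum_{p\ge1}s_pZ_p/\hZ_p\le2S$.
\end{proof}

\begin{lem}\label{lem:probe}
Algorithm \ref{alg:probe} makes $\Oh((1+S/\tau)\log(2/\delta))$ calls. Under the conditions of Lemma \ref{lem:solve}, with probability at least $1-\delta$,
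\begin{equation}\label{eq:probe}
|\widehat m-m|\le|m|/8+\tau.
\end{equation}
\end{lem}

\begin{proof}
The number of calls follows from spectral sampling. Let $E\sim\nu$, the spectral measure of $H$ in $o$. We claim that $|a_0E-m|\le|m|/8$ with probability at least $7/8$.

If $m=0$, then $\xi\in\ker H$, so $\nu(\{0\})\ge a_0/\|\xi\|^2\ge7/8$.

If $m\ne0$, then $o$ is in the range of $H$, so $E\neq0$ almost surely. Let $H^+$ be the pseudo-inverse and let $\xi'$ be the projection of $\xi$ on the range of $H$. Then $H^+o=\sqrt{a_0}\,\xi'/m$ and $\langle o,\xi'\rangle=\sqrt{a_0}$. Thus $R=m/(a_0E)$ satisfies
$$
\E[R]=\frac{m}{a_0}\langle o,H^+o\rangle=1,\qquad\E[R^2]=\frac{\|\xi'\|^2}{a_0}\le1+\frac{18}{2^{14}}.
$$
By Chebyshev's inequality, $\mathbb P(|R-1|>1/9)\le81\cdot18/2^{14}<1/8$. When $|R-1|\le1/9$ we have $|a_0E-m|=|m|\,|1/R-1|\le|m|/8$. This proves the claim.

Each repetition therefore satisfies \eqref{eq:probe} with probability at least $3/4$. Hoeffding's inequality gives the result for the median.
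\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each part we check by induction that, as long as all earlier probes satisfied \eqref{eq:probe}, the next one meets the conditions of Lemma \ref{lem:solve}. The failure probabilities sum to at most $\delta$.

\emph{Part 1.} Suppose that $\hZ_0,\dots,\hZ_{q-1}$ are correct within a factor two, and put $\kappa=Z_q/Z_{q-1}\le1$. The modified model has normalizing constants $Z_0,\dots,Z_{q-1},Z_{q-1}$, so its pilot is valid. For $u=2^jg_q$, its terms \eqref{eq:V} equal $(2^j\kappa)^2\chi_{p,q}$ for $p<q$, and $(2^j\kappa)^2\chi_{q-1,q}$ for $p=q$.

The target of the probe is $m_j=2^jZ_q/\hZ_{q-1}$. While $m_j\le4$ we have $2^j\kappa\le8$, and the stated $(s,S)$ is an allocation. Initially $m_0\le2$. By \eqref{eq:probe} the loop stops if $m_j\ge9/7$, so every $m_j$ that is reached is at most $4$.

When the loop stops, $\widehat m\ge1$ forces $m_j\ge7/9$. Hence $|\widehat m-m_j|\le0.3\,m_j$, and $\hZ_q$ is within a factor two of $Z_q$. Since $m_j\ge2^{j-1}\kappa$, time $q$ uses at most $4+\log_2(1/\kappa)$ probes. The total is at most $\Lambda$, and each probe makes $\Oh(\sC\log(\Lambda/\delta))$ calls.

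\emph{Part 2.} Let $x=\pi_n(\varphi)-\mu$ and suppose that $|x|\le\epsilon_k$, which holds for $k=0$. As $u=\bar\varphi+x$,
$$
V_{p,n}(u)\le2V_{p,n}(\bar\varphi)+2\epsilon_k^2\chi_{p,n}.
$$
So $(v+\epsilon_kc,\,2(\sV+\epsilon_k\sC))$ is an allocation. Here $m=xZ_n/\hZ_n$. By \eqref{eq:probe} we can write $\widehat m/2=\vartheta x+x'$, with $\vartheta\in[7/32,9/8]$ and $|x'|\le\epsilon_k/32$. The new error is at most $(25/32+1/32)\epsilon_k=\epsilon_{k+1}$.

The number of calls is of order
$$
\sum_{k<J}\Big(\frac{\sV}{\epsilon_k}+\sC\Big)\Big(J-k+\log\frac1\delta\Big).
$$
The stated bound follows from $\epsilon_k>(16/13)^{J-1-k}\epsilon$ and $J=\Oh(\log(1/\epsilon))$.

\emph{Part 3.} Now $m=Z_n/\hZ_n-t$, and $|t|\le2\le a_0$. Initially $|m|\le1$. If $|m|\le4^{-k}$, then \eqref{eq:probe} gives $|m-\widehat m|\le4^{-k-1}$, and clipping cannot increase the error. The final relative error is at most $2\cdot4^{-J}\le\epsilon$. The number of calls is of order $\sum_{k<J}4^k\sC\,(J-k+\log(1/\delta))=\Oh(\sC\epsilon^{-1}\log(1/\delta))$.
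\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
In every restarted model, $V_{p,q}(u)\le K\sup|u|^2$. On a window of length $T$ we may therefore take $c_p=\sqrt K$, $v_p=2\sqrt K$ and $z=K^{-T}$. This gives
\begin{equation}\label{eq:window}
\sV,\ \sC=\Oh(T\sqrt K),\qquad\Lambda=\Oh(T\log K).
\end{equation}

\emph{Part 1.} Choose $T=\Oh(\log(K/\epsilon))$ with $K\rho^T\le\epsilon/4$. Apply Theorem \ref{thm:main}, with error $\epsilon/2$ and failure probability $\delta/2$ in each part, to the model restarted at $r=\max(n-T,0)$.

\emph{Part 2.} By part 3 of Theorem \ref{thm:main}, it is enough to compute a pilot with $n\sqrt K\polylog(nK/\delta)$ calls. Put $\ell=\lceil\log_2(2n)\rceil$ and $\kappa=1/(20\ell)$.

Let $r\le p\le j$ and $h(x)=\E[G_{p+1:j}\mid X_p=x]$, so that $\pi_p^r(h)=Z_j^r/Z_p^r$. Jensen's inequality and (A2) give $\pi_p^r(h^2)\le K\pi_p^r(h)^2$, and likewise for $\pi_p$. By Cauchy--Schwarz,
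$$
|\pi_p^r(h)-\pi_p(h)|\le\|\pi_p^r-\pi_p\|^{1/2}\big(\pi_p^r(h^2)+\pi_p(h^2)\big)^{1/2}\le K\rho^{(p-r)/2}\big(\pi_p^r(h)+\pi_p(h)\big).
$$
So there is a $T=\Oh(\log(nK))$ such that, with $r=\max(p-T,0)$,
\begin{equation}\label{eq:ratio}
e^{-\kappa}\le\frac{Z_j^r/Z_p^r}{Z_j/Z_p}\le e^{\kappa}\qquad(p\le j\le n).
\end{equation}

We estimate $Z_q/Z_p$ within a factor $e^{3\kappa}$ for every dyadic interval $(p,q]\subset(0,n]$, in order of increasing length. Take $r$ as above. Theorem \ref{thm:main} gives a pilot for the restarted model up to time $p+1$, and an estimate of $Z_p^r$ within a factor $e^\kappa$.

If $q>p+1$, each $(p,j]$ with $p<j\le q$ is a union of at most $\ell$ shorter dyadic intervals. Multiply their estimates by that of $Z_p^r$. By \eqref{eq:ratio} this gives $Z_j^r$ within a factor $e^{(3\ell+2)\kappa}<2$. In either case we have a pilot up to time $q$.

Part 3 of Theorem \ref{thm:main} now gives $Z_q^r$ within a factor $e^\kappa$. Dividing by the estimate of $Z_p^r$ and using \eqref{eq:ratio} completes the induction step.

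There are at most $2n$ dyadic intervals, of total length at most $n\ell$. Give each use of Theorem \ref{thm:main} failure probability $\delta/(12n)$. By \eqref{eq:window}, the interval $(p,q]$ then costs $(q-p)\sqrt K\polylog(nK/\delta)$ calls. Finally, each $Z_j$ is a product of at most $\ell$ dyadic ratios, so it is obtained within a factor $e^{3\ell\kappa}<2$.
\end{proof}

\begin{lem}\label{lem:step}
Assume (A1). There is an integer $C_2$ such that, for every $\ell\ge1$ and $\Delta=1/(C_2\ell^6)$, the output law of Algorithm \ref{alg:step} is within $Ce^{-\ell}$ of $p_\Delta(x,y)dy$ in total variation, uniformly in $x$.
\end{lem}

\begin{proof}
Put $d_k=\Gamma(\frac12)^k/\Gamma(1+k/2)\le2^k$. The spacings have density $\prod_{i=1}^k\tau_i^{-1/2}/(d_k\Delta^{k/2})$. Hence $\gamma_\Delta(y-x)\E[w_k\mid y]$ is the $k$th term of \eqref{eq:param}.

Differentiating $\widetilde p$ and using the Lipschitz property of $\Sigma$ gives
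\begin{equation}\label{eq:Phi}
\sqrt\tau\,|\Phi_\tau(z,z')|\le C\big(1+|z'-z|/\sqrt\tau\big)^3\,\widetilde p_\tau(z,z').
\end{equation}
So $\widetilde p_\tau$ and $\sqrt\tau|\Phi_\tau|$ are both at most $C$ times the $\mathcal N_d(0,C\tau I)$ density at $z'-z$. The $k$th term of \eqref{eq:param} thus has $L^1$ norm at most $C(2C\sqrt\Delta)^k$. For large $C_2$, the terms with $k>\ell$ contribute at most $e^{-\ell}$.

For fixed $k$ and spacings, without conditioning on $y$, the vectors $\zeta_i=(z_{i+1}-z_i)/\sqrt{\tau_i}$ are independent $\mathcal N_d(0,\Sigma(x))$. Let $\mathcal B_k$ be the event that some $|\zeta_i|$ exceeds $R=C_1\sqrt\ell$, and let $\mathcal B=\bigcup_{k\le\ell}\mathcal B_k$. For large $C_1$ we have $\mathbb P(\mathcal B)\le e^{-\ell}$. The same Gaussian domination gives
$$
\sum_{k\le\ell}\E\big[|w_k|\mathbb I_{\mathcal B_k}\big]\le\sum_{k\ge0}C(2C\sqrt\Delta)^k(k+1)\,\mathbb P\big(|\mathcal N_d(0,CI)|>R\big)\le e^{-\ell}.
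$$

Outside $\mathcal B_k$ we have $|z_i-x|\le R\sqrt{(k+1)\Delta}$ for all $i$. Comparing the Gaussian densities with covariances $\Sigma(z_{i+1})$ and $\Sigma(x)$,
$$
\sum_{i=0}^k\Big|\log\frac{\widetilde p_{\tau_i}(z_i,z_{i+1})}{\gamma_{\tau_i}(z_{i+1}-z_i)}\Big|\le CR^3(\ell+1)^{3/2}\sqrt\Delta\le\frac1{10}
$$
once $C_2$ is large in terms of $C_1$. With \eqref{eq:Phi}, and increasing $C_2$ if needed, this gives $|\log w_0|\le1/10$ outside $\mathcal B_0$ and $|w_k|\le10^{-k}$ outside $\mathcal B_k$ for $k\ge1$.

So $w=\widetilde w$ outside $\mathcal B$. Splitting each $w_k$ according to $\mathcal B_k$ gives
$$
\E|w-\widetilde w|\le\E[(|w|+1)\mathbb I_{\mathcal B}]\le Ce^{-\ell}.
$$
Hence $\gamma_\Delta(y-x)\E[\widetilde w\mid y]$ is within $Ce^{-\ell}$ of $p_\Delta(x,\cdot)$ in $L^1$. So is its normalization, which is the density of an accepted proposal. All trials are rejected with probability at most $(3/4)^{4\ell}\le e^{-\ell}$.
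\end{proof}

A \emph{fork} of length $T$ is a pair of paths of $T$ transitions that coincide up to a given time and then evolve conditionally independently.

\begin{lem}\label{lem:round}
Assume (A1). Let $T\ge1$, $\eta\in(0,1)$ and $x^*\in\sX$. There is a finite-precision simulator using $\poly(T+\log(1/\eta))$ random bits, gates and evaluations of $\alpha,\beta$, with the following property. Any simulated fork of length at most $T$ from $x^*$ can be coupled with the corresponding fork of the diffusion so that, with probability at least $1-\eta$, all corresponding states are within $\eta$.
\end{lem}

\begin{proof}
Take $\ell=\lceil C(T+\log(1/\eta))\rceil$ with $C$ large. Simulate one transition by $1/\Delta$ steps of Algorithm \ref{alg:step}. In exact arithmetic, Lemma \ref{lem:step} couples the whole fork exactly with that of the diffusion, except with probability $\eta/2$.

This computation has $\poly(\ell)$ operations. Generate Gaussian variables from uniform ones by the inverse distribution function, and Dirichlet vectors by normalizing sums of squared Gaussians. Store positions relative to $x^*$. Exclude the event that some uniform variable lies within $e^{-2\ell}$ of $\{0,\frac12,1\}$, or that an acceptance variable lies within $e^{-2\ell}$ of its threshold. This event has probability at most $\poly(\ell)e^{-2\ell}\le\eta/2$.

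On its complement, all spacings are at least $e^{-C\ell}$ and all $|\zeta_i|$ are at most $\poly(\ell)$. Every intermediate value is then at most $e^{\poly(\ell)}$. Every operation other than an acceptance test is $e^{\poly(\ell)}$-Lipschitz in an $e^{-\poly(\ell)}$-neighbourhood of its arguments.

By induction over the operations, working with $\poly(\ell)$ bits changes every value by less than $e^{-3\ell}$. In particular no acceptance decision changes, and the states are within $\eta$. Overflows are resolved by any fixed rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
We first obtain error $\epsilon$ with probability at least $1-\epsilon^2$. Choose $T$ and $r$ as in part 1 of Theorem \ref{thm:stable}, so that restarting changes the filter by at most $\epsilon/4$. Use the simulator of Lemma \ref{lem:round} from $x_r^*$, and round $g_p$ and $\varphi$ to precision $\eta$ within their ranges.

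In the restarted model consider the quantities
$$
Z_q^r,\qquad\E^r\big[G_{r+1:p}(\E_{p+1}[G_{p+1:q}])^2\big],\qquad\E^r[G_{r+1:n}\varphi(X_n)].
$$
Each is the expectation of a function of a fork that is bounded by one and $CT$-Lipschitz. For the second, the fork splits after time $p+1$. Passing to the simulated model therefore changes each by at most $CT\eta$.

By (A2), the first quantity is at least $K^{-T}$. Since $\chi^r_{p,q}\ge1$, the second is at least $K^{-2T}$. Choose $\eta$ with $CT\eta\le\epsilon K^{-2T}/10$, so that $\log(1/\eta)=\polylog(K/\epsilon)$. In the simulated model all $\chi_{p,q}$ are then at most $2K$, the likelihood is at least $K^{-T}/2$, and the filter is within $\epsilon/4$ of $\pi_n^r(\varphi)$.

Thus \eqref{eq:window} still holds. Theorem \ref{thm:main}, with error $\epsilon/2$, needs $\sqrt K\epsilon^{-1}\polylog(K/\epsilon)$ calls.

Each use of $H$ needs $\Oh(1)$ runs of the simulator, addressing among $\Oh(T)$ registers of polylogarithmic size, and $\Oh(1)$ controlled rotations. Compute the rotations to precision $1/\poly(K/\epsilon)$. This changes the output law of each repetition in Algorithm \ref{alg:probe} by at most $1/100$, which the median tolerates. So the number of gates per call is $\polylog(K/\epsilon)$.

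It follows that $\E[(\Xi_j-\pi_n(\varphi))^2]\le5\cdot4^{-j}\epsilon'^2$, at cost $2^j\sqrt K\epsilon^{-1}\polylog(2^jK/\epsilon)$. Hence
$$
\sum_{j\ge1}\frac{\E[(\Xi_j-\Xi_{j-1})^2]}{\mathbb P_L(j)}=\Oh\Big(\epsilon'^2\sum_{j\ge1}2^{-j/2}\Big).
$$
So \eqref{eq:ub} is square integrable, and its mean telescopes to $\lim_j\E[\Xi_j]=\pi_n(\varphi)$. Its variance is $\Oh(\epsilon'^2)$, which is at most $\epsilon^2$ when $\epsilon'/\epsilon$ is small enough. The bound on the expected cost follows because $\sum_j2^{-3j/2}2^j\poly(j)$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose a rational $\kappa\in[20\epsilon/n,25\epsilon/n]$, and set $\vartheta_0=1/K$ and $\vartheta_1=(1+\kappa)/K\le5/8$. Let $N$ be large, with $N\vartheta_0$ and $N\vartheta_1$ integers. Let $\sigma\in\{0,1\}^N$ be an unknown string whose proportion $\vartheta$ of ones is either $\vartheta_0$ or $\vartheta_1$.

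Nayak and Wu \cite{nw} show that distinguishing Hamming weights $l$ and $l'$ with bounded error needs $\Omega(\sqrt{k(N-k)}/|l-l'|)$ quantum queries, where $k\in\{l,l'\}$ is the weight further from $N/2$. Deciding $\vartheta$ thus needs $\Omega(\sqrt K/\kappa)$ quantum queries.

Classically, take $\sigma$ uniform given its weight. As $N\to\infty$, the answers to any fixed number of distinct queries become independent Bernoulli$(\vartheta)$ variables. The two Bernoulli laws have squared Hellinger distance $\Oh(\kappa^2/K)$, so $\Omega(K/\kappa^2)$ queries are needed when $N$ is large.

It remains to reduce this decision to the two tasks. Note that
$$
1+20\epsilon\le(\vartheta_1/\vartheta_0)^n\le e^{1/4}.
$$
In both models below a call uses $\Oh(1)$ queries to $\sigma$, and $\hZ_p=\vartheta_0^p$ is a pilot.

For the likelihood, let the $X_p$ be independent and uniform on $\{1,\dots,N\}$, with $g_p(i)=\sigma_i$. Then $Z_n=\vartheta^n$, and $\chi_{p,q}=1/\vartheta\le K$ for $p<q$. The filter forgets in one step, so (A2) holds. An estimate of $Z_n$ with relative error $\epsilon$ determines $\vartheta$.

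For the filter, add to the state a fair bit that is drawn at time one and then kept, and let $\varphi$ be this bit. Use $\sigma$ in the likelihood when the bit is one. When it is zero, use a known string with proportion $\vartheta_0$. For $p<q$, \eqref{eq:V} gives $\chi_{p,q}\le\vartheta^{2q-1}/\vartheta_0^{2q}\le2K$. Moreover
$$
\pi_n(\varphi)=\frac{\vartheta^n}{\vartheta^n+\vartheta_0^n},
$$
which equals $1/2$ when $\vartheta=\vartheta_0$ and exceeds $1/2+4\epsilon$ when $\vartheta=\vartheta_1$. An estimate with error $\epsilon$ therefore determines $\vartheta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ak} A.~Ambainis and M.~Kokainis. Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. \emph{STOC}, 2017.
\bibitem{an} D.~An, N.~Linden, J.-P.~Liu, A.~Montanaro, C.~Shao and J.~Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. \emph{Quantum} 5, 481, 2021.
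\bibitem{akh} P.~Andersson and A.~Kohatsu-Higa. Unbiased simulation of stochastic differential equations using parametrix expansions. \emph{Bernoulli} 23, 2017.
\bibitem{belovs} A.~Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.
\bibitem{bjl} J.~Blanchet, J.~Jin and H.~Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.
\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{cemm} R.~Cleve, A.~Ekert, C.~Macchiavello and M.~Mosca. Quantum algorithms revisited. \emph{Proc. R. Soc. A} 454, 1998.
\bibitem{delmoral} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
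\bibitem{govaers} F.~Govaers. Quantum prediction of transport dynamics in discretized state spaces. arXiv:2604.24161, 2026.
\bibitem{mlpf} A.~Jasra, K.~Kamatani, K.~J.~H.~Law and Y.~Zhou. Multilevel particle filters. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{ubpf} A.~Jasra, K.~J.~H.~Law and F.~Yu. Unbiased filtering of a class of partially observed diffusions. \emph{Adv. Appl. Probab.} 54, 2022.
\bibitem{anti} A.~Jasra, M.~Maama and H.~Ombao. Antithetic multilevel particle filters. arXiv:2301.12371, 2023.
\bibitem{source} A.~Jasra, M.~Maama and H.~Ombao. An improved unbiased particle filter. arXiv:2302.09978, 2023.
\bibitem{ko} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
\bibitem{lw} A.~Lee and N.~Whiteley. Variance estimation in the particle filter. \emph{Biometrika} 105, 2018.
\bibitem{low} G.~H.~Low. Multivariate quantum signal processing. arXiv:2610.01125, 2026.
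\bibitem{lc} G.~H.~Low and I.~L.~Chuang. Hamiltonian simulation by qubitization. \emph{Quantum} 3, 163, 2019.
\bibitem{lyc} G.~H.~Low, T.~J.~Yoder and I.~L.~Chuang. Quantum inference on Bayesian networks. \emph{Phys. Rev. A} 89, 2014.
\bibitem{mon15} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471, 2015.
\bibitem{mon18} A.~Montanaro. Quantum-walk speedup of backtracking algorithms. \emph{Theory Comput.} 14, 2018.
\bibitem{nw} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem{qfk} \emph{Quantum estimation of Feynman--Kac functionals}. arXiv:2612.20143, 2026.
\bibitem{rhee} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{sj} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. Comput.} 82, 1989.
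\end{thebibliography}

\end{document}
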